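# Empirical Bayes Estimation of a Hypergeometric Parameter with Symmetric Priors: A Threshold at Half the Lot

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liang (1989) obtained empirical Bayes regret $O(n^{-1})$ from $n$ past binomial observations when the prior is symmetric and the number $N$ of trials is even. We determine how far this extends when the $N$ items are drawn without replacement from a lot of size $M>N$, still with $N$ even and a symmetric prior. The rate $n^{-1}$ is attainable at each fixed prior. It is attainable uniformly over the priors if and only if $M\ge 2N-1$, and in that case we find the exact asymptotic minimax constant. For every smaller lot the minimax regret has order $n^{-1/2}$. If $m=M-N$ lies between $2$ and $N-2$, the coefficient of $n^{-1/2}$ as $n\to\infty$ is $(N/m^5)^{1/2}\exp\{-(m^5/N)^{1/4}\}$, up to absolute constants in front and in the exponent. If $m=1$ and $N\ge4$, the minimax regret has order $\min\{1,(N\log N/n)^{1/2}\}$ uniformly in $n$ and $N$.

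Key Words and Phrases: empirical Bayes, hypergeometric distribution, minimax regret, rate of convergence, sampling fraction, symmetric prior.

## 1. INTRODUCTION

A lot contains $M$ items, of which $K$ are successes. A sample of $N$ items is drawn without replacement, leaving $m=M-N\ge1$ items unseen. The number $Y$ of successes in the sample has probability function $f(y|k)=\binom Ny\binom m{k-y}/\binom Mk$. Let $K$ have prior $G$. We estimate the unseen proportion $P=(K-Y)/m$ under squared error loss; estimating $K/M$ instead multiplies all regrets by $(m/M)^2$. For integers $y$, put

$$v(k)=G(k)\Big/\binom Mk,\qquad h(y)=\sum_k v(k)\binom m{k-y},\qquad u(y)=\sum_k v(k)\binom{m-1}{k-y}.\tag{1.1}$$

The marginal of $Y$ is $f_G(y)=\binom Nyh(y)$, and the Bayes estimator is $\varphi_G(y)=1-u(y)/h(y)$. We use this notation for unnormalized measures as well. If $K$ is $B(M,p)$ given a random $p$, then $Y$ is $B(N,p)$ and $\varphi_G(y)=E[p\mid Y=y]$. Thus the binomial problem is contained in this one for every $M$.

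In the binomial problem no estimator is asymptotically optimal for all priors (Robbins (1956, 1964)). Li and Yang (2026) found the exponential order in $N$ of the loss that remains. Liang (1989), following Gupta and Liang (1986), showed that a symmetric prior and an even $N$ remove the obstacle, and proved the rate $O(n^{-1})$ at each fixed prior. For finite lots, Cressie and Seheult (1985) and Walter and Hamedani (1988) proposed empirical Bayes estimators. We know of no minimax regret bounds for finite lots.

Let $N$ be even, and let $R_n$ be the minimax regret over symmetric priors when $n$ past samples are available. Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants. Theorems 3.1 and 4.1 give the following results, which cover all lot sizes.

**(I)** If $M\ge 2N-1$, then $R_n\le A/(n+1)$ for all $n$ and $nR_n\to A$, with $A$ given explicitly in (2.3).

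**(II)** If $2\le m\le N-2$ and $z=(m^5/N)^{1/4}$, then
$$cz^{-2}e^{-Cz}\le\liminf_{n\to\infty}\sqrt nR_n\le\limsup_{n\to\infty}\sqrt nR_n\le Cz^{-2}e^{-cz}.$$

**(III)** If $m=1$ and $N\ge4$, then $R_n\asymp\min\{1,\sqrt{N\log N/n}\}$ for all $n$.

So the rate changes when the sampling fraction passes one half, and the coefficient of the slow rate changes from large to small when $m$ passes $N^{1/5}$. The estimator attaining (I) and (III) does not use $M$, and it has regret $O(n^{-1})$ at every fixed symmetric prior for every $M$. Letting $M\to\infty$ in (I) gives the exact minimax constant in Liang's own problem (Remark 4.1).

The cause of the slow rate is visible for $N=4$, $M=6$. Suppose almost all lots have $K=3$. A sample with $Y=4$ comes from a rare lot with $K\ge4$. If such lots have frequency about $n^{-1/2}$, their other samples are hidden among those of the common lots, and one cannot learn whether they have $K=4$ or $K=6$. A threshold at one half also occurs in the different problem of lossy population recovery (Polyanskiy, Suresh and Wu (2017)).

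## 2. CONSTRUCTION OF THE ESTIMATORS

The past observations $Y_1,\dots,Y_n$ and the present observation $Y$ come from independent lots with common prior $G$.

**Assumption A.** $G(k)=G(M-k)$ for all $k$, and $N=2\nu$ for an integer $\nu\ge1$.

**Remark 2.1.** Neither condition can be dropped. For $v(k)=(-1)^k(k-M/2)^{m-1}$, (1.1) gives $h(y)=0$ and $|u(y)|=(m-1)!$ for $0\le y\le N$. Adding a small multiple of the corresponding signed measure to the uniform prior therefore changes $\varphi_G$ but not $f_G$. For odd $N$ this perturbation is symmetric.

Assumption A is in force from now on. Let $X=|Y-\nu|$ and $X_j=|Y_j-\nu|$, and let $g$ be the probability function of $X$. By symmetry $\varphi_G(\nu)=1/2$, and it remains to estimate
$$\psi(x)=\varphi_G(\nu-x)=1-\varphi_G(\nu+x),\qquad 1\le x\le\nu .$$
For $0\le i\le x\le\nu$, put $\rho(x,i)=\binom N{\nu+x}/\binom N{\nu+i}$. Since $\rho(x,x-1)=(\nu-x+1)/(\nu+x)$,

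$$\rho(x,i)\le e^{-(x^2-i^2)/N},\qquad\text{and}\qquad \rho(x,i)\ge e^{-4(x^2-i^2)/N}\ \text{ if } x\le N/4.\tag{2.1}$$

For a polynomial $p$, let $\|p\|_x=\sum_{r\ge0}|\nabla^rp(x-1)|$, where $\nabla p(i)=p(i)-p(i-1)$. With $p=1$, part (a) of the next lemma is the finite-lot form of Lemma 2.1(f) of Liang (1989). A related binomial identity is Theorem 2.1 of Chen and Lei (2026).

**Lemma 2.1.** Let $0\le x_1<x\le\nu$, let $\deg p<m$, and put
$$T(i)=(-1)^{x-1-i}\rho(x,i)\,p(i)\,1\{x_1\le i<x\}.$$

(a) If $x_1=0$ and $p$ is even, then $|ET(X)-g(x)\psi(x)|\le\|p-1\|_x\,g(x)$.

(b) If $x_1\ge1$, then $|ET(X)-g(x)\psi(x)|\le\|p-1\|_x\,g(x)+\|p\|_{x_1}g(x_1)$.

*Proof.* For any integer $x$, let $L_x=\sum_{s\ge1}(-1)^{s-1}p(x-s)h(\nu+x-s)$. Newton's formula gives $p(x-s)=\sum_r(-1)^r\binom{s-1}r\nabla^rp(x-1)$. For $r<m$, the coefficient of $w^{m-j}$ in $(1+w)^m\{w/(1+w)\}^{r+1}$ is
$$\sum_{s\ge1}(-1)^{s-1-r}\binom{s-1}r\binom m{j+s}=\binom{m-1-r}j .$$
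Hence
$$L_x=\sum_{r<m}\nabla^rp(x-1)\sum_kv(k)\binom{m-1-r}{k-\nu-x}.\tag{2.2}$$
The inner sums lie between $0$ and $h(\nu+x)$, and the one with $r=0$ is $u(\nu+x)$. Therefore
$$|L_x-u(\nu+x)|\le\|p-1\|_xh(\nu+x),\qquad |L_x|\le\|p\|_xh(\nu+x).$$
In case (b), $ET(X)=2\binom N{\nu+x}(L_x\pm L_{x_1})$, and the claim follows from $\rho\le1$.

For (a), take $x$ large in (2.2) to get $\sum_{i\in\mathbb Z}(-1)^ip(i)h(\nu+i)=0$. The summand is even in $i$, so the terms with $i<0$ add up to $-1/2$ times the term with $i=0$. Thus $ET(X)=2\binom N{\nu+x}L_x$. □

Let $T_x$ be the function in (a) with $p=1$. Then $ET_x(X)=g(x)\psi(x)$. Write $n_x=\#\{j:X_j=x\}$, and let $\psi_n(x)$ be the point of $[0,1]$ nearest to
$$\frac{1}{n_x+2}\sum_{j=1}^nT_x(X_j).$$
Our first estimator is given by $\varphi_n^*(\nu)=1/2$, $\varphi_n^*(\nu-x)=\psi_n(x)$ and $\varphi^*_n(\nu+x)=1-\psi_n(x)$. Its regret will be controlled by
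$$V(x)=\sum_{i<x}\rho(x,i)^2g(i),\qquad A(G)=\sum_{x\ge1:\ g(x)>0}\Big[\frac{V(x)}{g(x)}+\psi(x)^2\Big].$$

**Lemma 2.2.** Suppose $M\ge2N-1$, so that $\mu=\lceil m/2\rceil\ge\nu$. Then $A(G)$ is maximized by the uniform prior $G_0$ on $\{\lfloor M/2\rfloor,\lceil M/2\rceil\}$. The maximum is
$$A=\sum_{x=1}^\nu\Big[\Big(\frac{\mu+x}{2\mu}\Big)^2+\frac12\prod_{j=1}^x\gamma_j+\sum_{i=1}^{x-1}\prod_{j=i+1}^x\gamma_j\Big],\qquad\gamma_j=\frac{(\nu-j+1)(\mu+j)}{(\nu+j)(\mu-j+1)}.\tag{2.3}$$
With $\eta=1-\nu/\mu$, we have $A\asymp N^2\log(2+\eta N)/(1+\eta N)$.

*Proof.* We show that, for $1\le x\le\nu$,
$$h(\nu+x-1)\le\frac{\mu+x}{\mu-x+1}h(\nu+x),\qquad u(\nu+x)\le\frac{\mu+x}{2\mu}h(\nu+x).\tag{2.4}$$
Under $G_0$, $h(\nu+x)$ and $u(\nu+x)$ are the same multiple of $\binom{2\mu}{\mu-x}$ and $\binom{2\mu-1}{\mu-x}$, so both are equalities. The first two assertions then follow by substitution in $A(G)$.

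By linearity, let $G$ be carried by $\{k,M-k\}$, with $j=k-\nu\ge\mu$. For integers $|x|\le\mu$,
$$F(x)=\frac{(\mu+x)!(\mu-x)!}{m!}\binom m{j-x}=\prod_{i=m-j+1}^{\mu}(x+i)_+\prod_{i=\mu+1}^j\frac1{i-x}.$$
Each factor is nonnegative, nondecreasing and convex on $[-\mu,\mu]$, so $F$ is convex. Thus $F(x)+F(-x)$ is nondecreasing for $x\ge0$. It is proportional to $h(\nu+x)/\binom{2\mu}{\mu-x}$, which gives the first inequality.

For the second, put $\kappa=k-M/2$ and suppose $h(\nu+x)>0$. Then
$$E[K-M/2\mid Y=\nu+x]=\kappa\frac{1-\lambda}{1+\lambda},\qquad\lambda=\binom m{m/2+\kappa+x}\Big/\binom m{m/2+\kappa-x}\le1 .$$
By log-concavity of binomial coefficients, $\lambda$ is nonincreasing in $\kappa$. The posterior mean is therefore smallest under $G_0$, which proves (2.4).

Finally, the denominator of $\gamma_j$ exceeds its numerator by $(2j-1)(\mu-\nu)$. So $\gamma_j\le e^{-\eta(2j-1)/N}$, and $\gamma_j\ge e^{-4\eta(2j-1)/N}$ for $j\le N/4$. Hence $A\asymp\sum_{x\le\nu}\min\{x,N/(\eta x)\}$, which has the stated order. □

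For (II) we use a second estimator. For each $x$, let $\mathcal T_x$ be a finite family of functions $T$ from Lemma 2.1 which contains $T_x$. The families are specified in Lemma 3.5 and depend only on $N$ and $m$. Let $\beta_T(g)$ be the bias bound given by Lemma 2.1, and put
$$\omega_T(g)^2=\beta_T(g)^2+n^{-1}\sum_iT(i)^2g(i).$$
Let $\tilde g$ be the empirical distribution of the first $\lceil n/2\rceil$ of the $X_j$. Choose $T\in\mathcal T_x$ to minimize $\omega_T(\tilde g)$. Then compute $\psi_n(x)$ from the remaining observations, with $T$ in place of $T_x$.

## 3. ASYMPTOTIC OPTIMALITY

**Definition 3.1.** The regret of an estimator $\varphi_n$ is its overall risk minus the Bayes risk, namely
$$D(G,\varphi_n)=\sum_yf_G(y)E(\varphi_n(y)-\varphi_G(y))^2 .$$
The minimax regret is $R_n=\inf_{\varphi_n}\sup_GD(G,\varphi_n)$, the supremum being over symmetric priors.

For both estimators of Section 2, the regret equals $\sum_{x\ge1}g(x)E(\psi_n(x)-\psi(x))^2$.

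**Lemma 3.1.** Let $T(x)=0$, $g(x)>0$, $S=\sum_jT(X_j)$ and $\theta=ET(X)/g(x)$. Then
$$g(x)\,E\Big(\frac S{n_x+2}-\theta\Big)^2\le\frac1{n+1}\Big(\frac{ET(X)^2}{g(x)}+\theta^2\Big).$$

*Proof.* Write $B=n_x$. Since $T(x)=0$, every function $F$ satisfies $E[T(X_1)F(B)]=\theta E[1\{X_1=x\}F(B-1)]$. The same holds for $T^2$ with $ET(X)^2/g(x)$ in place of $\theta$, and there is a corresponding identity for $T(X_1)T(X_2)$. Summing over the indices gives
$$E[SF(B)]=\theta E[BF(B-1)],$$
$$E[S^2F(B)]=\frac{ET(X)^2}{g(x)}E[BF(B-1)]+\theta^2E[B(B-1)F(B-2)].$$
The mean squared error is therefore
$$\frac{ET(X)^2}{g(x)}E\frac B{(B+1)^2}+\theta^2E\Big[1\{B=0\}+1\{B\ge1\}\Big(\frac2{B+1}-\frac1B\Big)\Big].$$
Both expectations are at most $E(B+1)^{-1}\le1/((n+1)g(x))$. □

Below, $C_*$ denotes a constant depending only on $N$ and $m$. Put
$$\omega(x)=\min_{T\in\mathcal T_x}\omega_T(g),\qquad\varepsilon(x)=\min\{g(x),\ \omega(x)^2/g(x)\},$$
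with $\varepsilon(x)=0$ if $g(x)=0$.

**Lemma 3.2.** The regret of the second estimator is at most $C\sum_x\varepsilon(x)+C_*n^{-3/4}$.

*Proof.* By the Chernoff bounds, outside an event of probability at most $C_*/n$ we have $g\le2\tilde g+n^{-3/4}$ and $\tilde g\le2g+n^{-3/4}$ at every point. The selected $T$ then satisfies $\omega_T(g)\le4\omega(x)+C_*n^{-3/4}$.

The point $x$ always contributes at most $g(x)$, so assume $g(x)>n^{-3/4}$. Apply Lemma 3.1 to the second half of the data, and use $|\theta-\psi(x)|\le\beta_T(g)/g(x)$ and $ng(x)\ge1$. The contribution is at most
$$C\omega_T(g)^2/g(x)+C/n\le C\omega(x)^2/g(x)+C_*n^{-3/4}.\qquad\square$$

**Lemma 3.3.** Let $1\le x\le\nu$.

(a) If $x\le m/2$, then $\Pr(X<x)\le2^Mg(x)$.

(b) In all cases, $\Pr(x-m/4<X<x)\le2e^{-m/8}\Pr(x-2m<X<x)+2^Mg(x)$.

*Proof.* By linearity and symmetry we may fix $K=k\ge M/2$. If $g(x)>0$, then $g(x)\ge2^{-M}$ and both claims are trivial. If $\nu+x<k-m$, both left sides vanish. The remaining case is $k<\nu+x$, which cannot occur in (a).

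In that case $k-\nu-m\le X\le k-\nu<x$. If the left side of (b) is positive, it follows that $\Pr(x-2m<X<x)=1$. Also $0\le EY-\nu\le k-\nu-m/2$, so $X>x-m/4$ implies $|Y-EY|>m/4$. Now $k-Y$ counts the successes in $m$ draws without replacement. By Hoeffding (1963), $\Pr(|Y-EY|>t)\le2e^{-2t^2/m}$. □

The next lemma supplies a fast decreasing polynomial in the sense of Ivanov and Totik (1990). The construction, a Fejér kernel composed with a majority polynomial, is a standard device.

**Lemma 3.4.** There is an absolute $c_0\in(0,1)$ with the following property. For $0<a\le1$ and an integer $s\ge1$, there is a real polynomial $Q$ of degree at most $22s/\sqrt a$ such that:

- $0\le Q\le1$ on $[0,1]$;
- $|Q(\zeta)-1|\le e^{-s}$ for complex $\zeta$ with $|\zeta|\le c_0a$;
- $|Q(\zeta)|\le e^{-s}$ for complex $\zeta$ within distance $c_0a$ of $[a,1]$.

*Proof.* Let $b=\lceil10/\sqrt a\rceil$, and define $q$, of degree $b-1$, by $q(\sin^2t)=\{\sin bt/(b\sin t)\}^2$. Then $q(0)=1$, $0\le q\le1$ on $[0,1]$, and $q\le1/100$ on $[a,1]$. Markov's inequality gives $|q^{(r)}|\le(2b^2)^r$ on $[0,1]$. By Taylor's formula, a complex step of length at most $c_0a$ from $[0,1]$ changes $q$ by at most $1/100$ if $c_0$ is small.

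Take $Q=H\circ q$, where $H(w)=\sum_{i=s}^{2s-1}\binom{2s-1}iw^i(1-w)^{2s-1-i}$. This $H$ maps $[0,1]$ into itself, satisfies $H(1-w)=1-H(w)$, and has $|H(w)|\le e^{-s}$ for $|w|\le1/50$. □

Now let $m\ge2$. Divide the integers $x\in(m/2,\nu]$ into shells $(\xi,2\xi]$, $\xi=m/2,m,2m,\dots$. For a given shell put
$$\ell=\min\{\xi,\ m^3+N/\xi\},\qquad s_\xi=\sqrt{m^3/\xi}+m\sqrt{\xi/N}.$$
Cut the shell into at most $2\xi/\ell$ blocks $I$ by consecutive intervals $(x_0,x_0+\ell]$. For each block set
$$\sigma_I^2=e^5n^{-1}Ee^{-|X-x_0|/\ell}.$$
Within one shell $\sum_I\sigma_I^2\le C/n$, so
$$\sum_I\sigma_I\le C\sqrt{\xi/(\ell n)}.\tag{3.1}$$
For $x\in I$ we also have
$$\sum_{i<x}\rho(x,i)g(i)\le n\sigma_I^2,\qquad\Pr(x-2m<X<x)\le n\sigma_I^2,\qquad\Pr(X\in I)\le n\sigma_I^2.\tag{3.2}$$
The first inequality is immediate if $\ell=\xi$. Otherwise $\ell\ge N/\xi$, and (2.1) gives $\rho(x,i)\le e^{-(x-i)/\ell}$. The second uses $\ell\ge m/2$, and the third is clear.

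**Lemma 3.5.** The families $\mathcal T_x$ can be chosen so that the following hold for all $x\in I$, with $\sigma=\sigma_I$. In (c) and (d), $x_1$ is any point of $I$ below $x$, and $d=x-x_1$.

(a) $\omega(x)\le\sigma$.

(b) $\omega(x)^2\le Ce^{-cs_\xi}(\sigma+g(x))^2+2^Mg(x)/n$.

(c) $\omega(x)^2\le Ce^{-c\min\{d,\sqrt{m^3/d}\}}(\sigma+g(x)+g(x_1))^2+2^Mg(x)/n$.

(d) $\omega(x)^2\le4d^{-2}(g(x)+g(x_1))^2+n^{-1}\Pr(x_1\le X<x)$.

*Proof.* The family $\mathcal T_x$ consists of the functions used below. For (a), use $T_x$ and (3.2). For (d), use Lemma 2.1(b) with $p(i)=(i-x_1)/d$.

For the other parts we need one observation. Suppose $p$ has degree $b\ge1$ and $|p|\le\delta$ on the complex disc of radius $8b$ about $x$. The mean value theorem and Cauchy's estimate give $|\nabla^rp(x-1)|\le\delta\,r!/(6b)^r$ for $r\le b$. Hence
$$\|p\|_x\le2\delta.\tag{3.3}$$
Put $c_1=c_0/5000$. If the integer $s$ chosen below is zero, the claim follows from (a), so we assume $s\ge1$.

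For (c), apply Lemma 3.4 with $a=\min\{1,m/(4d)\}$ and $s=\lfloor c_1\min(d,m)\sqrt a\rfloor$, and use $p(i)=Q((x-i)/d)$ in Lemma 2.1(b). The degree is at most $22c_1\min(d,m)<m$. On the discs of radius $c_0\min(d,m)/4$ about $x$ and $x_1$ we have, respectively, $|p-1|\le e^{-s}$ and $|p|\le e^{-s}$. By (3.3), $\beta_T(g)\le2e^{-s}(g(x)+g(x_1))$.

Moreover $|p|\le1$ on $[x_1,x]$, and $|p|\le e^{-s}$ on $[x_1,x-m/4]$. Lemma 3.3(b) and (3.2) give
$$ET(X)^2\le(e^{-2s}+2e^{-m/8})n\sigma^2+2^Mg(x).\tag{3.4}$$
Since $s\le c_1m$ and $\min(d,m)\sqrt a\asymp\min\{d,\sqrt{m^3/d}\}$, this proves (c).

For (b), put $W=\min(x^2,mN)$, $a=mx/(4W)\le1$ and $s=\lfloor c_1m\sqrt a\rfloor$. Note that $m\sqrt a\asymp s_\xi$. Use the even polynomial $p(i)=Q((x^2-i^2)/W)$ in Lemma 2.1(a). Its degree is at most $44c_1m$, and $|p-1|\le e^{-s}$ on the disc of radius $c_0m/12$ about $x$. So $\beta_T(g)\le2e^{-s}g(x)$.

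For $0\le i<x$, write $\zeta=(x^2-i^2)/W$. If $\zeta\le1$, then $|p(i)|\le1$; if also $i\le x-m/4$, then $\zeta\ge a$ and $|p(i)|\le e^{-s}$. If $\zeta>1$, then $W=mN$ and $\rho(x,i)\le e^{-m\zeta}$. Chebyshev's bound on polynomial growth gives $|Q(\zeta)|\le(4\zeta)^{\deg Q}\le e^{m\zeta/4}$, so $\rho(x,i)p(i)^2\le e^{-m/2}\le e^{-2s}$. Thus (3.4) holds again. □

Parts (c) and (d) say that two nearby points of small probability cannot both be difficult. We now count the difficult points.

**Lemma 3.6.** For every block $I$,
$$\sum_{x\in I}\varepsilon(x)\le C\sigma_I(1+\ell/m^3)^{4/5}e^{-cs_\xi}+C_*/n .$$

*Proof.* Write $\sigma=\sigma_I$ and $S_\delta=\{x\in I:\varepsilon(x)>\delta\sigma+2^M/n\}$. It suffices to bound $\sigma\int_0^\infty|S_\delta|\,d\delta$. For $x\in S_\delta$, the definition of $\varepsilon$ and Lemma 3.5(a) give
$$\delta\sigma<g(x)<\sigma/\delta,\qquad\omega(x)^2-2^Mg(x)/n>\delta^2\sigma^2 .$$
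By Lemma 3.5(b), $S_\delta$ is empty unless $\delta\le\min\{1,Ce^{-cs_\xi}\}$.

Let $\lambda=\log(e/\delta)$. By Lemma 3.5(c), the distance between two points of $S_\delta$ is either at most $C\lambda$ or at least $m^3/(C\lambda)^2$. Covering $I$ by half-open intervals of the latter length yields
$$|S_\delta|\le C\lambda^3(1+\ell/m^3).$$
By Lemma 3.5(d), two points $x_1<x$ of $S_\delta$ at distance at least $6\delta^{-2}$ satisfy $\Pr(x_1\le X<x)\ge n\delta^2\sigma^2/2$. Take every $\lceil6\delta^{-2}\rceil$-th point of $S_\delta$ and use $\Pr(X\in I)\le n\sigma^2$. This yields $|S_\delta|\le C\delta^{-4}$.

A weighted geometric mean of the two bounds gives
$$|S_\delta|\le C(1+\ell/m^3)^{4/5}\lambda^{12/5}\delta^{-4/5}.$$
Integration over the range where $S_\delta$ can be nonempty finishes the proof. □

**Theorem 3.1.** Under Assumption A, $D(G,\varphi_n^*)\le A(G)/(n+1)$ for all $m$ and $n$. Moreover:

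(a) If $M\ge2N-1$, then $\sup_GD(G,\varphi_n^*)\le A/(n+1)$.

(b) If $m\ge2$ and $z=(m^5/N)^{1/4}$, then $R_n\le Cz^{-2}e^{-cz}n^{-1/2}+C_*n^{-3/4}$.

(c) For all $m\ge1$, $\sup_GD(G,\varphi_n^*)\le C\min\{1,\sqrt{N\log N/n}\}$.

*Proof.* The first assertion follows from Lemma 3.1, and (a) then follows from Lemma 2.2.

For (c), the regret is at most $1$. The point $x$ contributes at most $\min\{g(x),V(x)/(ng(x))\}+1/n\le\sqrt{V(x)/n}+1/n$. By the Cauchy–Schwarz inequality and (2.1),
$$\Big(\sum_x\sqrt{V(x)}\Big)^2\le\Big(\sum_{x=1}^{\nu}\frac1{x+\sqrt N}\Big)\sum_ig(i)\sum_{x>i}(x+\sqrt N)e^{-(x^2-i^2)/N}\le CN\log N .$$
This proves (c).

For (b), use Lemma 3.2. Points $x\le m/2$ have $\varepsilon(x)\le2^M/n$ by Lemma 3.3(a). By Lemma 3.6 and (3.1), a shell contributes at most $CU_\xi n^{-1/2}+C_*/n$, where
$$U_\xi=(\xi/\ell)^{1/2}(1+\ell/m^3)^{4/5}e^{-cs_\xi}.$$
Put $\tau=\xi m^2/N$. Then $\sqrt{\xi/m^3}=z^{-2}\sqrt\tau$ and $s_\xi=z^2/\sqrt\tau+\sqrt\tau\ge2z$. If $\xi\le m^3$, then $\ell=\xi$ and $1\le s_\xi\sqrt{\xi/m^3}$. If $\xi>m^3$, then $m^3\le\ell\le m^3(1+1/\tau)$. In both cases, after decreasing $c$,
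$$U_\xi\le Cz^{-2}e^{-cz}\,\tau^{1/2}(1+1/\tau)^{3/10}e^{-c\sqrt\tau}.$$
The values of $\tau$ form a geometric progression of ratio $2$, so the factors involving $\tau$ have a bounded sum. □

## 4. LOWER BOUNDS

We use the cube method of Assouad (1983), which Polyanskiy and Wu (2021) applied to empirical Bayes regret in the normal and Poisson models. Say that a nonnegative measure $H$ *charges* $y\in\{0,\dots,N\}$ if $f_H(y)>0$, that is, if $H$ has mass in $[y,y+m]$.

**Lemma 4.1.** Let $Z_1,\dots,Z_J$ be disjoint sets of integers in $(M/2,N]$. Let $\Pi$ be a probability measure and $H_{j0},H_{j1}$ nonnegative measures, all carried by $\{k:M/2\le k\le M\}$. Suppose that:

1. $\Pi$ charges no point of any $Z_j$, and $H_{j0},H_{j1}$ charge no point of $Z_i$ for $i\ne j$;
2. on $Z_j$, $f_{H_{j0}}=f_{H_{j1}}=:f_j>0$ and $|\varphi_{H_{j0}}-\varphi_{H_{j1}}|=1$;
3. $\sum_y(f_{H_{j0}}(y)-f_{H_{j1}}(y))^2/f_\Pi(y)\le1/n$ for each $j$, where $0/0=0$;
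4. the masses of all the $H_{j0}$ and $H_{j1}$ add up to at most $1$.

Then $R_n\ge\frac1{32}\sum_j\sum_{y\in Z_j}f_j(y)$.

*Proof.* For $b\in\{0,1\}^J$, normalize $\Pi+\sum_jH_{jb_j}$ and average it with its reflection. This gives a symmetric prior $G_b$. The reflection charges no $y>M/2$. So on $Z_j$ we have $f_{G_b}\ge f_j/4$ and $\varphi_{G_b}=\varphi_{H_{jb_j}}$.

Let $b,b'$ differ only in coordinate $j$. By condition 3, the unnormalized marginals $f,f'$ satisfy $\sum_y(\sqrt f-\sqrt{f'})^2\le1/(4n)$. Normalization projects $\sqrt f$ and $\sqrt{f'}$ onto the unit ball, and symmetrization is a Markov kernel. Neither increases this distance. The laws of the past data are therefore within total variation distance $1/2$.

It follows that, at each $y\in Z_j$, the mean squared errors of any estimator under $G_b$ and $G_{b'}$ have average at least $1/8$. Averaging the regret over $b$ gives the claim. □

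**Lemma 4.2.** If $1\le m\le N-2$, then $R_n\ge3^{-M-1}/(32\sqrt n)$ for all $n$.

*Proof.* Take $J=1$ and $Z_1=\{y\}$, where $y=\lceil M/2\rceil+1\le N$. Let $H_{10}$ and $H_{11}$ be point masses at $y$ and $y+m$, each scaled to have marginal $\delta$ at $y$. Their Bayes estimates at $y$ are $0$ and $1$, and each has mass at most $2^M\delta$.

Let $\Pi$ be uniform on $\{y-1,y+m+1\}\cap[0,M]$. It does not charge $y$, and $f_\Pi\ge2^{-M-1}$ at every other point charged by $H_{10}$ or $H_{11}$. The sum in condition 3 is at most $8^{M+1}\delta^2$. Take $\delta=3^{-M-1}n^{-1/2}$. □

To obtain the right dependence on $N$ and $m$, we need many such points $y$ and perturbations that are better hidden. These come from polynomial extrapolation on quadratically spaced nodes. Such nodes were used for another purpose by Špalek (2008).

**Lemma 4.3.** Let $m\ge2$, and let $a\in[1/m,m]$ be an integer or be less than $1$. Put $\alpha=\sqrt{m/a}\in[1,m]$ and $t_i=\lfloor2i+ai^2\rfloor$ for $0\le i<m$. For $m<b\le2m$, let $\lambda_{bi}$ be the weights such that $p(0)=\sum_i\lambda_{bi}\,p(b+t_i)$ whenever $\deg p<m$. Then
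$$|\lambda_{bi}|\le e^{C\alpha}(1+i^2)^{-1}e^{-i^2/(2m)}.$$

*Proof.* By Lagrange's formula, $|\lambda_{bi}|=\prod_{j\ne i}(b+t_j)/|t_j-t_i|$. Replace each $t_j$ by $\tau_j=aj(j+\beta)$, where $\beta=2/a$. If $a$ is an integer, nothing changes. If $a<1$, then $|\tau_j-\tau_i|\ge2|j-i|$ shows that the original product is at most the new one times
$$\prod_{j\ne i}(1+|j-i|^{-1})\le m^2\le\alpha^4 .$$
Since $\tau_j-\tau_i=a(j-i)(i+j+\beta)$, the new product equals
$$\frac b{b+\tau_i}\cdot\prod_{j=1}^{m-1}\Big(1+\frac b{\tau_j}\Big)\cdot\frac{2i+\beta}{i+\beta}\cdot\prod_{j=1}^i\Big(1+\frac\beta j\Big)\cdot\prod_{j=1}^i\frac{m-j}{m+\beta+j-1}.$$
These five factors are at most, in order,
$$\frac{2\alpha^2}{1+i^2},\qquad\prod_{j\ge1}\Big(1+\frac{2\alpha^2}{j^2}\Big)\le e^{\pi\sqrt2\alpha},\qquad2,\qquad e^{2\sqrt{\beta m}}=e^{2\sqrt2\alpha},\qquad e^{-i^2/(2m)}.$$
For the fourth we used $\log(1+w)\le\sqrt w$. □

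**Lemma 4.4.** With $a,\alpha$ as above, let $\ell=\lceil5am^2\rceil$, and let $y$ be an integer with $2\ell\le y-\nu\le N/(16am)$. There are nonnegative measures $H_0,H_1,\Pi_y$ on $[y-\ell,y+\ell+m]$ such that:

- $f_{H_0}(y)=f_{H_1}(y)=1$, $\varphi_{H_0}(y)=0$ and $\varphi_{H_1}(y)=1$;
- $\Pi_y$ has mass at most $C$ and does not charge $y$;
- $\sum(f_{H_0}-f_{H_1})^2/f_{\Pi_y}\le e^{C\alpha}$.

*Proof.* Put
$$\lambda(d)=\frac1m\sum_{b=m+1}^{2m}\sum_{i<m}\lambda_{bi}1\{d=b+t_i\}.$$
This vanishes outside $m<d\le\ell$, and $p(0)=\sum_d\lambda(d)p(d)$ whenever $\deg p<m$. Taking falling factorials for $p$ shows that $F(w)=1-\sum_d\lambda(d)(-w)^d$ has a zero of order at least $m$ at $-1$. Write $F(w)=(1+w)^m\sum_{i=0}^{\ell-m}q_iw^i$, where $q_0=1$.

Define a signed measure $\Delta$ through (1.1) by
$$v(y-i)=q_i\Big/\binom Ny,\qquad v(y+m+i)=-q_i\Big/\binom Ny\qquad(0\le i\le\ell-m),$$
with $v=0$ elsewhere. Let $H_0$ and $H_1$ be its positive and negative parts. Within $[y,y+m]$ they are carried by $y$ and by $y+m$, respectively. This gives the first property.

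For $d\ge1$, (1.1) shows that $\binom Nyh(y-d)=-\binom Nyh(y+d)$ is the coefficient of $w^d$ in $F$. Hence (2.1) gives $|f_\Delta(y\pm d)|\le e^{d/(2am)}|\lambda(d)|$. For $d=b+t_i$ we have
$$\frac d{2am}\le\frac2a+\frac{i^2}{2m}\le2\alpha+\frac{i^2}{2m}.$$
By Lemma 4.3, $|f_\Delta|\le e^{C\alpha}\phi$, where
$$\phi(y')=\sum_{i<m}\frac{1\{m<|y'-y|-t_i\le2m\}}{m(1+i^2)},\qquad\sum_{y'}\phi(y')\le C.$$

The function $\phi$ is a positive combination of indicators of intervals $[y',y'']$ with $m$ points each. Replace each indicator by counting measure on $[y',y''+m]$, and call the result $\Pi_y$. Its mass is $2\sum\phi\le C$, and it has no mass in $[y,y+m]$. Since $\sum_kf(\cdot|k)=(M+1)/(N+1)\ge1$, we have $f_{\Pi_y}\ge\phi$. The last property follows. □

We can now match each bound of Theorem 3.1.

**Theorem 4.1.** Let $N$ be even, and let $R_n$ be the minimax regret over symmetric priors.

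(a) If $M\ge2N-1$, then $\liminf_{n\to\infty}nR_n\ge A$.

(b) If $2\le m\le N-2$ and $z=(m^5/N)^{1/4}$, then $\liminf_{n\to\infty}\sqrt nR_n\ge cz^{-2}e^{-Cz}$.

(c) If $m=1$ and $N\ge4$, then $R_n\ge c\min\{1,\sqrt{N\log N/n}\}$ for all $n$.

Consequently (I), (II) and (III) hold.

*Proof.* (a) Let $G$ be symmetric with full support. The linear map from signed measures to their marginals is onto, because $h(0),\dots,h(N)$ are triangular in $v(0),\dots,v(N)$. It preserves total mass and commutes with reflection. So the symmetric priors near $G$ produce all distributions of $X$ near $g$.

The $X_j$ are sufficient, and by convexity we may restrict attention to estimators with $\varphi_n(N-y)=1-\varphi_n(y)$. We are then estimating the smooth functions $\psi(x)=\sum_iT_x(i)g(i)/g(x)$ in a locally unrestricted multinomial model. Their efficient influence functions are
$$\big(T_x(X)-\psi(x)1\{X=x\}\big)/g(x),$$
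with variances $(V(x)+\psi(x)^2g(x))/g(x)^2$.

By the local asymptotic minimax theorem (van der Vaart (1998), Theorem 8.11), the lower limit of $n$ times the local minimax risk under a weighted quadratic loss is at least the correspondingly weighted sum of these variances. With weights $g(x)$, this gives $\liminf nR_n\ge A(G)$. Now let $G\to G_0$. Since $G_0$ charges every $y$, $A(G)\to A$.

(b) If $N<200m$, then $z\ge m/4\ge1/2$ and $M\le804z$, so Lemma 4.2 suffices. Otherwise put
$$a_0=\min\{m,\sqrt{N/(200m^3)}\}\ge1/m .$$
Let $a=\lfloor a_0\rfloor$ if $a_0\ge1$, and $a=a_0$ if not. Then
$$\alpha\le C(1+z),\qquad J:=\Big\lfloor\frac N{200a^2m^3}\Big\rfloor\ge\max\{1,\ z^{-4}/400\}.$$
Since $5m\le\ell\le6am^2$, Lemma 4.4 applies at each of the points $y_j=\nu+2j\ell$, $1\le j\le J$. The measures built at $y_j$ are carried by $\{k\ge M/2\}$ and charge no other $y_i$.

In Lemma 4.1, take $Z_j=\{y_j\}$, let $\Pi$ be proportional to $\sum_j\Pi_{y_j}$, and let $H_{j0},H_{j1}$ be $\delta$ times the measures $H_0,H_1$ built at $y_j$. Condition 3 holds with $\delta=e^{-C\alpha}(nJ)^{-1/2}$, and condition 4 holds for all large $n$. For such $n$,
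$$\sqrt nR_n\ge e^{-C\alpha}\sqrt J/32\ge cz^{-2}e^{-Cz}.$$

(c) By Lemma 4.2 we may assume $N\ge100$. Put $J=\lfloor N/100\rfloor$ and $k_j=\nu+1+\lfloor\sqrt{jN}\rfloor$ for $0\le j\le J$. For $j\ge1$, let $Z_j=\{k_{j-1}+1,\dots,k_j-2\}$. Then $|Z_j|\asymp\sqrt{N/j}$, and by (2.1) $\binom Ny$ varies by a bounded factor on $[k_{j-1},k_j]$.

Let $\Pi$ give $k_j$ a mass proportional to $1/(j+1)$. It charges only the points $k_j$ and $k_j-1$. Define $H_{j0}$ by putting $v(k)=\delta_j/\binom N{k_j}$ at the even $k$ strictly between $k_{j-1}$ and $k_j$, and $v=0$ elsewhere. Define $H_{j1}$ in the same way with the odd $k$.

Since $m=1$, we have $h(y)=v(y)+v(y+1)$ and $u(y)=v(y)$. So conditions 1 and 2 hold, with $f_j\asymp\delta_j$. The two marginals can differ only at $k_{j-1}$ and $k_j-1$. There they are at most $C\delta_j$, while $f_\Pi\ge c/(j\log N)$.

Put $n'=\max(n,N\log N)$ and $\delta_j=c_2(jn'\log N)^{-1/2}$. Then the total mass of the $H_{j0},H_{j1}$ and the sum $\sum_j\sum_{y\in Z_j}f_j(y)$ are both of order
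$$\sum_{j=1}^J\delta_j\sqrt{N/j}\asymp c_2\sqrt{N\log N/n'} .$$
For a small absolute $c_2$, conditions 3 and 4 hold, and Lemma 4.1 gives the claim. □

**Remark 4.1.** The binomial problem of Liang (1989) is a submodel for every $M$, and $\varphi_n^*$ does not depend on $M$. Its regret in that problem is therefore at most $A_\infty/(n+1)$ for every symmetric prior on $[0,1]$, where $A_\infty\asymp N\log N$ is the limit of (2.3) as $\mu\to\infty$.

This constant cannot be lowered. The proof of Theorem 4.1(a) applies at the prior which puts mass $1-\epsilon$ at $1/2$ and spreads mass $\epsilon$ uniformly on $[0,1]$, because symmetric polynomial perturbations of the uniform part produce all nearby distributions of $X$. As $\epsilon\to0$, the resulting lower bound tends to $A_\infty$.
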